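# Which Way to Perturb? Tight $T^{5/8}$ Regret for Direction-Consistent Exploration in Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Direction-consistent perturbation explores an MDP by sending the uncertain part of every estimated transition to one random state. We let the destination be a random probability vector and ask how it should be distributed. For communicating MDPs and empirical Bernstein confidence widths, we find the optimal dependence on the horizon $T$ up to logarithms. Every distribution that guarantees a constant probability of optimism has linear worst-case regret. The best distribution has regret $\tilde\Theta(T^{5/8})$, and tuning the episode length cannot improve this. Keeping the better of two directions restores $\tilde O(\sqrt T)$ regret.

## 1 Introduction

Optimistic exploration in tabular average-reward MDPs is well understood. With $S$ states, $A$ actions and diameter $D$, the minimax regret over long horizons is $\tilde\Theta(\sqrt{DSAT})$ (Jaksch et al., 2010; Boone and Zhang, 2024; Zamir et al., 2026). Randomized methods instead solve a single perturbed problem. Their analyses usually show that this problem is optimistic with constant probability (Abeille and Lazaric, 2017; Russo, 2019). In bandits, even a random choice between the upper and lower confidence bounds works (Kim and Tewari, 2019).

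Agrawal and Jia (2017) introduced a perturbation that lowers each estimated transition probability to a confidence bound and gives the removed mass to a random state. Combining it with posterior sampling, they obtain $\tilde O(DS\sqrt{AT})$ regret in communicating MDPs. They optimize over $\tilde O(S)$ samples for each state-action pair and leave open whether several samples are needed. Xu and Tewari (2019) draw one state per episode and use it for all pairs. This is optimistic with probability $1/S$, and they deduce gap-dependent logarithmic regret in unichain MDPs. They identify the probability of optimism as the sufficient condition and leave the communicating case open. Both works take the direction to be a uniformly random vertex of the simplex.

We ask which law of the direction is best. A direction near a vertex represents one of two beliefs, depending on the rewards: that unexplored transitions lead to an excellent state, or that they lead to a trap. If such directions are rare, the agent misses a better region. If they are frequent, the agent locks onto whichever action it knows best.

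Our main contribution is to show that these two effects balance at $T^{5/8}$, with matching upper and lower bounds. As far as we know, the upper bound is the first sublinear guarantee for one direction per episode in communicating MDPs. We also show that two directions give $\sqrt T$ regret. For this perturbation with empirical Bernstein widths, one sample is therefore too few and two are enough.

## 2 Background on RL

**RL problem.** An MDP has a state space $\mathcal S$ of size $S\ge2$, at most $A$ actions in each state, an unknown transition kernel $P$, and known mean rewards $r(x)\in[0,1]$, where $x=(s,a)$. We write $Pf(x)=\sum_iP(i\mid x)f(i)$.

**Definition 2.1.** The diameter $D$ is the maximum over $s\ne s'$ of the smallest expected time in which a policy reaches $s'$ from $s$. The MDP is *communicating* if $D<\infty$. Replacing the smallest expected time by the largest defines $T_M\ge D$. As in Xu and Tewari (2019), the MDP is *unichain* if $T_M<\infty$.

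A communicating MDP has an optimal average reward $\lambda^*$ and a vector $h^*$ with $\lambda^*+h^*(s)=\max_a\{r(s,a)+Ph^*(s,a)\}$ (Puterman, 1994). We study the expected regret
$$R_T=T\lambda^*-\mathbb E\sum_{t=1}^Tr(x_t).$$
All constants hidden by $O$ and $\Omega$ are absolute.

## 3 Algorithm

Let $L=\log(3S^2AT^2)$. For a pair $x$ with $N=N(x)\ge 1$ visits and empirical transition probabilities $\hat p_i$, set
$$P^-(i\mid x)=\Big(\hat p_i-\sqrt{3v(\hat p_i)L/N}-3L/N\Big)^+,\qquad m(x)=1-\sum_iP^-(i\mid x).\tag{1}$$
Unvisited pairs have $P^-=0$ and $m=1$. We call $v(p)=p(1-p)$ the *sharp* widths; this is the empirical Bernstein choice. We call $v(p)=p$ the *original* widths, as used by Agrawal and Jia and by Xu and Tewari.

> **Algorithm 1: Direction-consistent perturbation with law $\nu$**
>
> **Input:** horizon $T$, episode length $H\le T$, a law $\nu$ on probability vectors over $\mathcal S$.
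>
> **For** episodes $k=1,2,\dots$:
> 1. Compute $P_k^-$ and $m_k$ from the counts $N_k$ collected so far.
> 2. Draw $\zeta_k\sim\nu$ independently and set $\tilde P_k(\cdot\mid x)=P_k^-(\cdot\mid x)+m_k(x)\zeta_k$ for all $x$.
> 3. Solve $\tilde\lambda_k+h(s)=\max_a\{r(s,a)+\tilde P_kh(s,a)\}$.
> 4. Follow a policy $\pi_k$ attaining these maxima for $H$ steps.

Section 4.1 shows that step 3 has a unique solution up to a constant shift of $h$. Ties may be broken arbitrarily.

Let $e_z$ be the point mass at $z$, let $u$ be the uniform vector, and let $Z$ be a uniformly random state. The *vertex law* is the law of $e_Z$. With the vertex law and the original widths, Algorithm 1 is the algorithm of Xu and Tewari with two changes. We fix the logarithm at the horizon. We also omit their additive smoothing term, which is unnecessary for step 3 and can make entries of $\tilde P_k$ negative.

Put $\psi(N)=3L/N$ for the sharp widths and $\psi(N)=\sqrt{3L/N}+3L/N$ for the original ones, with $\psi(0)=\infty$. Then
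$$\min\{1,\psi(N)\}\le m(x)\le\sqrt{12SL/\max\{1,N\}},\tag{2}$$
with equality on the left for deterministic transitions. The lower bound holds because entry $i$ loses at least $\hat p_i\min\{1,\psi(N)\}$. For the upper bound, Cauchy–Schwarz gives $m\le\min\{1,\sqrt a+a\}\le2\sqrt a$ with $a=3SL/N$.

Call episode $k$ *valid* if $P_k^-\le P$ entrywise. Let $\mathcal F_k$ be the history before $\zeta_k$ is drawn. A law is *$p$-optimistic* if $\mathbb P(\tilde\lambda_k\ge\lambda^*\mid\mathcal F_k)\ge p$ in every valid episode, on every communicating MDP with state space $\mathcal S$. The vertex law is $1/S$-optimistic (see Lemma 4.4).

## 4 Main results

The optimal law draws a vertex and then retreats from it by a random amount.

**Theorem 4.1.** *Let $\epsilon_0=\min\{1,(S^5AL^2/T)^{3/8}\}$, and let $\nu$ be the law of*
$$\zeta=(1-\xi)e_Z+\xi u,\qquad \xi=\max\{\epsilon_0,U^{3/2}\},$$
*where $U$ is uniform on $[0,1]$ and independent of $Z$. With $H=\lceil\sqrt{T/(SA)}\rceil$ and either choice of widths, every communicating MDP satisfies*
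$$R_T=O\big(D\,(S^5AL^2)^{3/8}\,T^{5/8}\big).$$

**Theorem 4.2.** *Fix $S\ge300$ and $A=3$, and let $T$ be sufficiently large. In each case below there is a communicating MDP with $D\le S$ on which the stated bound holds. Both $\nu$ and $H$ may depend on $T$.*

*(a) For the sharp widths, any law and any $H\ge2$: $R_T=\Omega(L^{3/8}T^{5/8})$.*

*(b) For the sharp widths, any $p$-optimistic law and any $H\ge2$: $R_T=\Omega(p^{3/2}T)$.*

*(c) For either choice of widths, the vertex law and any $H$: $R_T=\Omega(T)$.*

The obstruction disappears with a second direction, or in the unichain setting.

**Theorem 4.3.** *Take $H$ as in Theorem 4.1 and either choice of widths.*

*(a) Suppose each episode draws a fresh $Z$ and uses whichever of $e_Z$ and $u$ gives the larger $\tilde\lambda_k$. Then $R_T=O(DS^{5/2}L\sqrt{AT})$ on every communicating MDP.*

*(b) The vertex law has $R_T=O(T_MS^{3/2}L\sqrt{AT})$ on every unichain MDP.*

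None of these algorithms needs to know $D$ or $T_M$.

### 4.1 Proof of Theorems 4.1 and 4.3

We first show that the direction affects the policy only through one scalar. We then charge the pessimism at each scale to the exploration done in episodes that are less pessimistic.

**The direction only selects a level.** Fix an episode and drop the index $k$. For $c\in\mathbb R$, define $V_c$ by
$$V_c(s)=\max_a\{r(s,a)-c+P^-V_c(s,a)\}.\tag{3}$$
This is the value of a process that pays $c$ per step and is killed with probability $m(x)$ at $x$. A similar restart formulation appears in Katehakis and Veinott (1987). Since $m>0$, the right side of (3) is a monotone contraction. Hence, coordinatewise,
$$V_c=\max_\pi\,(I-P_\pi^-)^{-1}(r_\pi-c\mathbf 1),\tag{4}$$
and greedy policies attain the maximum. Let $\tau^\pi=(I-P^-_\pi)^{-1}\mathbf 1\ge\mathbf 1$ be the vector of expected lifetimes. By (4), each $V_c(s)$ is convex in $c$ with slopes at most $-1$, and $V_0\ge0\ge V_1$.

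Under the normalization $\zeta\cdot h=0$, step 3 reads $h=V_{\tilde\lambda}$. Thus $\tilde\lambda\in[0,1]$ is the unique root of $c\mapsto\zeta\cdot V_c$, and
$$\tilde\lambda\ge c\iff\zeta\cdot V_c\ge0.\tag{5}$$
For $y\ge0$, let $c(y)$ solve $\max_sV_{c(y)}(s)=y$. Define
$$G(y)=c(0)-c(y),\qquad Y=\max_sV_{\tilde\lambda}(s)\ge0.$$
Then $\tilde\lambda=c(Y)$. The function $G$ is increasing, concave and 1-Lipschitz, with $G(0)=0$. It does not depend on $\zeta$.

**Lemma 4.4.** *In a valid episode:*

*(i) $\lambda^*-\tilde\lambda\le G(Y)$.*

*(ii) $-D\le V_{c(y)}\le y$ for all $y\ge0$.*

*(iii) Let $\zeta=(1-\xi)e_z+\xi u$. Then $\xi Y\le SD$. If $z$ maximizes $V_{c(y)}$ and $\xi\le y/(y+D)$, then $Y\le y$.*

The proof is in Appendix A. The case $\xi=y=0$ recovers the optimism lemma of Agrawal and Jia (2017).

**Regret decomposition.** Put $\Gamma=S^{3/2}L\sqrt{AT}$ and $K=\lceil T/H\rceil$. We may assume $T\ge SA$, since otherwise the bounds are trivial. Then $KH\le2T$ and $K\le2\sqrt{SAT}$. Completing the last episode changes the regret by at most $H$.

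By Audibert et al. (2009, Theorem 1), the mean of $n$ i.i.d. variables in $[0,1]$ with empirical variance $\hat v$ is within $\sqrt{2\hat vL/n}+3L/n$ of its expectation, with probability at least $1-3e^{-L}$. A union bound over entries and sample sizes shows that all episodes are valid with probability at least $1-1/T$. Invalid episodes therefore contribute at most 2. Write $\sum'$ for a sum over valid episodes.

In a valid episode, let $V=V_{\tilde\lambda}$. By (3) and Lemma 4.4(ii),
$$\tilde\lambda-r(x_t)=P^-V(x_t)-V(s_t)\le PV(x_t)-V(s_t)+Dm(x_t).$$
The first two terms on the right telescope in expectation to at most $Y+D$. Let $W_k$ be the sum of $m_k(x_t)$ over episode $k$. Then
$$R_T\le2+H+\mathbb E\sum\nolimits_k'\big[HG_k(Y_k)+Y_k+D+DW_k\big].\tag{6}$$

**Lemma 4.5.** *For any rule that chooses $\zeta_k$ at the start of each episode, $\mathbb E\sum_kW_k=O(\Gamma)$. Moreover, let $0\le y<y'\le2D$ and $\alpha\in(0,1]$, and suppose that $\mathbb P(Y_k\le y\mid\mathcal F_k)\ge\alpha/S$ in every valid episode. Then*
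$$\mathbb E\sum\nolimits_k'H\big(G_k(y')-G_k(y)\big)=O\Big(\Gamma\Big[\frac{y'-y}{\alpha}+\frac D{\sqrt\alpha}\Big]\Big).$$

The proof is in Appendix B. The first assertion reduces (6) to
$$R_T\le O(D\Gamma)+\mathbb E\sum\nolimits_k'\big[HG_k(Y_k)+Y_k\big].\tag{7}$$

**Regret due to small pessimism.** Consider the law of Theorem 4.1. The theorem is trivial if $\epsilon_0>1/2$, so assume $\epsilon_0=(S\Gamma/T)^{3/4}\le1/2$. Let $j_0$ be the largest integer with $2^{-j_0-1}\ge\epsilon_0$, and put $y_j=2^{-j}D$ for $0\le j\le j_0$.

We have $y_j/(y_j+D)\ge2^{-j-1}$. By Lemma 4.4(iii), Lemma 4.5 applies with $y=y_j$, $y'=2y_j$ and $\alpha=\mathbb P(\xi\le 2^{-j-1})=2^{-2(j+1)/3}$. It gives
$$\mathbb E\sum\nolimits_k'H\big(G_k(2y_j)-G_k(y_j)\big)=O(D\Gamma2^{j/3}).\tag{8}$$
Since $G_k(y_{j_0})\le y_{j_0}\le4D\epsilon_0$, summing over $j$ yields
$$\mathbb E\sum\nolimits_k'HG_k(2D)=O\big(D\epsilon_0T+D\Gamma\epsilon_0^{-1/3}\big).\tag{9}$$

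**Regret due to large pessimism.** Concavity gives
$$G_k(Y_k)\le G_k(2D)+\frac{Y_k}D\big(G_k(2D)-G_k(D)\big).$$
The function $G_k$ is $\mathcal F_k$-measurable. In a valid episode, Lemma 4.4(iii) gives
$$\mathbb E[Y_k\mid\mathcal F_k]\le SD\,\mathbb E[1/\xi]\le3SD\epsilon_0^{-1/3}.$$
Combining these facts with (7), (9) and the case $j=0$ of (8),
$$R_T=O\big(D\epsilon_0T+DS\Gamma\epsilon_0^{-1/3}\big)=O(D\epsilon_0T).$$
This proves Theorem 4.1. ∎

**Bounded pessimism.** In both parts of Theorem 4.3, Lemma 4.4(iii) gives $\mathbb P(Y_k=0\mid\mathcal F_k)\ge1/S$ in valid episodes. Suppose also that $Y_k\le\bar Y$ in these episodes, where $\bar Y\ge D$. Concavity gives $G_k(Y_k)\le(\bar Y/D)G_k(D)$. Lemma 4.5 with $y=0$, $y'=D$ and $\alpha=1$ then turns (7) into $R_T=O(\bar Y\Gamma)$.

In part (a), the direction $u$ has $Y\le SD$, and increasing $\tilde\lambda$ decreases $Y$. So we may take $\bar Y=SD$.

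In part (b), $V=V_{\tilde\lambda}$ vanishes at $Z$. Let $\bar P$ be the true transition matrix of $\pi_k$ restricted to $\mathcal S\setminus\{Z\}$. On that set, (3) and validity give $V^+\le\mathbf 1+\bar PV^+$. Hence $V^+\le(I-\bar P)^{-1}\mathbf 1\le T_M$, and we may take $\bar Y=T_M$. ∎

### 4.2 Proof of Theorem 4.2

We use one transition kernel with two reward functions. The first punishes a law for rarely pointing at unvisited states, and the second punishes it for doing so often.

**The construction.** Let $o,o'$ be two states with the smallest values of $\mathbb E\zeta(s)$, and call the others *hidden*. Put $X=\zeta(o)+\zeta(o')$, so that $\mathbb EX\le2/S$. The agent starts at $o$.

| State | Action | Next state | Reward in $M_1(\eta)$ | Reward in $M_0(\gamma)$ |
|---|---|---|---|---|
| $o$ | loop $\ell$ | $o$ | $1-\eta$ | $1-5\gamma$ |
| $o$ | flip $f$ | $o$ or $o'$, equally likely | $1-2\eta$ | $1-6\gamma$ |
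| $o$ | door | uniform hidden state | $0$ | $0$ |
| $o'$ | back $b$ | $o$ | $1-2\eta$ | $1$ |
| hidden | wander | uniform hidden state | $1$ | $0$ |
| hidden | exit | $o$ | $0$ | $0$ |

The diameter is at most $S$. In $M_1(\eta)$, wandering gives $\lambda^*=1$. In $M_0(\gamma)$, flipping gives $\lambda^*=1-4\gamma$. The next two lemmas are proved in Appendix C.

**Lemma 4.6.** *Use the sharp widths. Let $\epsilon,q\in(0,1)$ satisfy $\mathbb P(X\le\epsilon)\le q$. Then $R_T\ge\eta T/2$ on $M_1(\eta)$, where*
$$\eta=\frac1{13}\sqrt{\frac{L}{49L\epsilon^{-2}+H+8qT}}.$$

**Lemma 4.7.** *(i) For either choice of widths, the vertex law has $R_T\ge T/450$ on $M_0(1/100)$.*

*(ii) Use the sharp widths and $H\ge2$. Let $\epsilon\in[0,1/2]$ and $q>0$ satisfy $\mathbb P(X\le\epsilon)\ge q$. Then $R_T\ge\gamma qT/48$ on $M_0(\gamma)$, where, reading $1/0$ as $\infty$,*
$$\gamma=10^{-4}\min\big\{\sqrt q,\ \epsilon^{-1}\sqrt{L/T}\big\}.$$

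**Balancing the two instances.** Let $\theta=(L/T)^{1/8}\le1/2$, and take $\epsilon=\theta^3$ and $q=\theta^2$. There are three cases.

- If $\mathbb P(X\le\epsilon)\ge q$, Lemma 4.7(ii) applies with $\gamma=10^{-4}\theta$.
- If $\mathbb P(X\le\epsilon)<q$ and $H\le qT$, Lemma 4.6 applies with $\eta\ge\theta^3/(13\sqrt{58})$.
- If $H>qT$, use $M_1(1/8)$. The first episode has $P^-=0$, so it maximizes the immediate reward and loops. This costs $H/8$, and no later step has negative regret.

Each case gives $R_T=\Omega(\theta^3T)$, which is part (a).

For part (b), consider the first episode on $M_1(1/8)$, which is valid. There $V_1$ is negative at $o$ and $o'$ and zero elsewhere. By (5), $\tilde\lambda\ge\lambda^*$ holds exactly when $X=0$. A $p$-optimistic law therefore has $\mathbb P(X=0)\ge p$, and Lemma 4.7(ii) applies with $\epsilon=0$ and $q=p$.

Part (c) is Lemma 4.7(i). ∎

## 5 Discussion and open problems

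In communicating MDPs, the probability of optimism does not by itself control regret. The size of the bias in the pessimistic episodes also matters. Fruit et al. (2018) noted that sampled MDPs can have unbounded bias span, which obstructs analyses of posterior sampling. For direction-consistent perturbation, we have shown that this effect changes the regret rate.

Parts (a) and (b) of Theorem 4.2 use the sharp widths and i.i.d. directions. For the original widths we have proved that the vertex law fails and that $T^{5/8}$ is attainable, but not that this exponent is optimal. Direction laws that change between episodes also remain open. Finally, the dependence on $S$ in Theorem 4.3(a) is worse than that of Agrawal and Jia (2017), and we do not know whether two directions can match it.

## A Proof of Lemma 4.4

(i) Normalize $h^*$ so that $\max h^*=0$. Validity gives $Ph^*\le P^-h^*$, so $h^*$ is a subsolution of (3) at $c=\lambda^*$. By monotonicity, $V_{\lambda^*}\ge h^*$. Hence $\max V_{\lambda^*}\ge0$ and $\lambda^*\le c(0)$. Now subtract $\tilde\lambda=c(Y)$.

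(ii) We adapt the diameter argument of Jaksch et al. (2010). Let $V=V_{c(y)}$ have its maximum $y\geq 0$ at $z$. Then $c(y)\le1$. Let $d(s)\in[0,D]$ be the smallest expected time to reach $z$ from $s$.

Suppose that $V+d$ has a negative minimum $-w$, attained at $s$. Then $s\ne z$, so some $x=(s,a)$ satisfies $d(s)=1+Pd(x)$. Therefore
$$V(s)\ge-1+P^-(V+d)(x)-P^-d(x)\ge-d(s)-(1-m(x))w.$$
This gives $w\le(1-m(x))w$, contradicting $m(x)>0$. So $V\ge-d\ge-D$.

(iii) Every coordinate of $\zeta$ is at least $\xi/S$. By (ii), $0=\zeta\cdot V_{\tilde\lambda}\ge\xi Y/S-D$. Under the additional assumptions, $\zeta\cdot V_{c(y)}\ge(1-\xi)y-\xi D\ge0$. By (5), $\tilde\lambda\ge c(y)$, which means $Y\le y$. ∎

## B Proof of Lemma 4.5

Let $n_k(x)$ count the visits to $x$ during episode $k$, and put
$$I_k=\sum_x\min\Big\{1,\frac{n_k(x)}{\max\{1,N_k(x)\}}\Big\}.$$
The first episode that visits $x$ contributes 1 for that pair. The later contributions telescope, because $\min\{1,a\}\le\log_2(1+a)$. Thus
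$$\sum_kI_k\le J:=SA(1+\log_2(2T))=O(SAL).$$
By (2) and Cauchy–Schwarz,
$$I_k\ge\min\{1,W_k^2/(12SLH)\}.\tag{10}$$

We use the following fact twice. If $0\le a_k\le\bar a$ and $\mathbb E\sum_{k\le K}\min\{1,a_k^2/\kappa\}\le B$, then
$$\mathbb E\sum_ka_k\le\bar aB+\sqrt{\kappa KB}.\tag{11}$$
Indeed, if $\mu_k$ denotes the minimum, then $a_k\le\bar a\mu_k+\sqrt{\kappa\mu_k}$, and Cauchy–Schwarz applies.

Taking $a_k=W_k$ gives $\mathbb E\sum_kW_k\le HJ+\sqrt{12SLHKJ}=O(\Gamma)$. This is the first assertion.

For the second, let $\beta=\beta_k=G_k(y')-G_k(y)$. It is $\mathcal F_k$-measurable and lies in $(0,y'-y]$. Consider a valid episode with $H\beta\ge24D$, and condition on a direction with $Y_k\le y$. Let $\tau=\tau^{\pi_k}$. Using $\pi_k$ in (4) gives
$$V_{c(y')}\ge V_{\tilde\lambda}+(\tilde\lambda-c(y'))\tau\ge V_{\tilde\lambda}+\beta\tau.$$
Lemma 4.4(ii) now implies $\|\tau\|_\infty\le3D/\beta$.

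A short lifetime forces the true trajectory to visit uncertain pairs. At every step of the episode,
$$1=\tau(s_t)-P^-\tau(x_t)\le\tau(s_t)-P\tau(x_t)+m(x_t)\|\tau\|_\infty.$$
Put $w=H\beta/(12D)\ge2$. Let $\sigma$ be the number of steps until the running sum of $m(x_t)$ reaches $w$, capped at $H$. At that time the sum is at most $w+1$. Optional stopping gives
$$\mathbb E\sigma\le\|\tau\|_\infty(w+2)\le H/2.$$
Since $W_k<w$ forces $\sigma=H$, we have $W_k\ge w$ with conditional probability at least $1/2$.

Set $a_k=H\beta_k$ if episode $k$ is valid and $H\beta_k\ge24D$, and set $a_k=0$ otherwise. By (10) and the hypothesis of the lemma,
$$\mathbb E[I_k\mid\mathcal F_k]\ge\frac\alpha{2S}\min\Big\{1,\frac{a_k^2}{1728D^2SLH}\Big\}.$$
Apply (11) with $\bar a=H(y'-y)$ and $B=2SJ/\alpha$. This gives
$$\mathbb E\sum\nolimits_k'H\beta_k\le24DK+\frac{2SHJ(y'-y)}\alpha+O\Big(DS\sqrt{LTJ/\alpha}\Big).$$
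Each of $K$, $SHJ$ and $S\sqrt{LTJ}$ is $O(\Gamma)$, which completes the proof. ∎

## C Proofs of Lemmas 4.6 and 4.7

Write $N_\ell,N_f,N_b$ and $m_\ell,m_f,m_b$ for the counts and missing masses at the start of an episode. Let $t$ be the number of steps already taken, and put $c=\tilde\lambda$ and $V=V_c$. Until the door is first used, it and all hidden pairs are unvisited. Its value in (3) is then $-c$.

Let $\mathcal C$ be the event that, for every $n\ge3L$, the fraction of the first $n$ flip outcomes equal to $o'$ lies in $[1/3,2/3]$. By Hoeffding's inequality, $\mathbb P(\mathcal C^c)\le\sum_{n\ge3L}2e^{-n/18}\le0.1$ for large $T$. We work on $\mathcal C$ throughout.

If $m_f<1$, then $N_f>3L$ and some entry in (1) is not truncated. For either choice of widths,
$$m_f=1\quad\text{or}\quad m_f\ge\tfrac12\sqrt{L/N_f}.\tag{12}$$
For the sharp widths we also have
$$\max\{m_f,m_b\}\le7\sqrt{L/N_f}.\tag{13}$$
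This is trivial when $N_f<3L$. Otherwise it follows from $m_f\le\sqrt{3L/N_f}+6L/N_f$ and $N_b\ge N_f/3-1\ge N_f/4$.

Let $\tau$ be the lifetime on $\{o,o'\}$ of the policy that flips. The equation $\tau=\mathbf 1+P^-\tau$ gives
$$\tau(o)\le\frac2{m_f},\qquad\tau(o')\le\frac3{m_f},\qquad\min\{\tau(o),\tau(o')\}\ge\frac1{\max\{m_f,m_b\}}.\tag{14}$$
Finally, let $Q_k$ be the number of episodes $j\le k$ with $X_j\le\epsilon$.

**Proof of Lemma 4.6.** Note that $\eta<1/8$. Consider an episode before the door is first used. Every state has an action with reward at least $1-2\eta$, so $c\ge1-2\eta\ge3/4$.

By (4) and (14), $V(o)\ge-4\eta/m_f$. Choosing the door would mean $V(o)=-c$, and hence $m_f\le6\eta<1$. By (12), this requires
$$N_f\ge L/(144\eta^2).\tag{15}$$

Suppose instead that the flip is chosen. Then $V=(1-2\eta-c)\tau\le0$ on $\{o,o'\}$. Comparison with the loop gives $V(o)\ge(1-\eta-c)/m_\ell$, so $c\ge1-\eta$. Hidden states have $V=1-c\le\eta$. By (14),
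$$0=\zeta\cdot V\le\eta-\frac{\eta X}{\max\{m_f,m_b\}}.$$
By (13), $X\le7\sqrt{L/N_f}$. So the flip is chosen only if $X\le\epsilon$ or $N_f\le49L/\epsilon^2$.

Until the door is used, we therefore have $N_f\le49L\epsilon^{-2}+H+HQ_K$, where $K=\lceil T/H\rceil$. Since $\mathbb E[HQ_K]\le2qT$, Markov's inequality gives $HQ_K\le8qT$ with probability at least $3/4$. On this event $N_f\le L/(169\eta^2)$, so (15) never holds.

Thus, with probability at least $1/2$, the door is never used and every step loses at least $\eta$. No step has negative regret, so $R_T\ge\eta T/2$. ∎

**Proof of Lemma 4.7.** In both parts $\gamma\le1/100$. The actions $\ell,f,b$ have regret $\gamma,2\gamma,-4\gamma$ per use, and all other actions have positive regret. The expected number of uses of $b$ is at most half that of $f$. Hence
$$R_T\ge\gamma\,\mathbb E[\text{number of loops in }T\text{ steps}].\tag{16}$$

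*Step 1: the door is never chosen.* Until it is, hidden states have $V=-c$. If $c\le1-5\gamma$, the loop gives $V(o)\ge1-5\gamma-c>-c$.

Otherwise $c>0$, and $\zeta\cdot V=0$ forces $V(o)\ge0$ or $V(o')\ge0$. The first case excludes the door. If $V(o)<0\le V(o')$, we use $P^-(o\mid o,f)\le2/3$ in (3) to get $V(o)\ge-6\gamma+\frac23V(o)$. So $V(o)\ge-18\gamma>-c$.

*Step 2: a sufficient condition for looping.* We claim that the loop is chosen whenever
$$X\le\tfrac12,\qquad160\gamma X\sqrt t<\sqrt L,\qquad\text{and}\qquad\big(m_f=1\ \text{ or }\ m_\ell\le m_f/4\big).\tag{17}$$
Suppose the flip is chosen, and put $\delta=1-5\gamma-c$. Comparison with the loop gives $V(o)\ge\delta/m_\ell$.

We first show that $\delta\le5\gamma$, for which we may assume $\delta>0$. If $m_f=1$, then $V(o)=\delta-\gamma<\delta/m_\ell$, which is impossible. Otherwise, by (14),
$$\frac{4\delta}{m_f}\le V(o)\le(1-c)\tau(o)\le\frac{2(\delta+5\gamma)}{m_f},$$
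so $\delta\le5\gamma$.

It follows that $1-c\le10\gamma$, and that $V\le30\gamma/m_f$ on $\{o,o'\}$. Therefore
$$0=\zeta\cdot V\le-\tfrac38+30\gamma X/m_f.$$
This gives $m_f\le80\gamma X<1$. Since $N_f\le t$, it contradicts (12) and (17).

*Step 3: the loop gains an early lead.* Let $\mathcal E_1$ be the event that, for every $k$, at most $k/18$ of the first $k$ episodes have $X>1/2$. For i.i.d. nonnegative variables, the maximal ergodic inequality states that the supremum of their running averages exceeds $a$ with probability at most their mean divided by $a$. Hence
$$\mathbb P(\mathcal E_1^c)\le18\,\mathbb P(X>1/2)\le72/S\le0.24.$$

Work on $\mathcal E_1$, and suppose that all earlier episodes with $X\le1/2$ chose the loop. Then $N_f\le t/18$ and $N_b\le N_f$, so
$$N_\ell\ge8t/9\ge16N_f.\tag{18}$$
Since $\psi(16N)\le\psi(N)/4$, the last condition of (17) follows from (2).

For the vertex law, $X\le1/2$ means $X=0$, so the middle condition of (17) always holds. By induction, (18) holds at every episode boundary. The last boundary within the horizon is at least $T/2$, and $\mathbb P(\mathcal C\cap\mathcal E_1)\ge1/2$. Part (i) now follows from (16).

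For a general law, the middle condition holds when $X\le1/2$ and $t<t_0:=L/(80\gamma)^2$. The induction therefore runs until the first boundary $t_1\ge t_0$, or until the horizon ends. Note that $t_1\ge H$.

*Step 4: the lead persists.* Assume the hypotheses of part (ii). The process $\exp(qk/2-Q_k)$ is a nonnegative supermartingale. By Ville's inequality, the event
$$\mathcal E_2=\{Q_k\ge qk/2-3\text{ for all }k\}$$
has probability at least $1-e^{-3}$.

On $\mathcal C\cap\mathcal E_1\cap\mathcal E_2$, we show by induction that every episode with $X\le\epsilon$ chooses the loop. Step 3 covers the episodes that start before $t_1$, so take a boundary $t=kH\ge t_1$. An episode that chooses the loop uses it at least $H-1\ge H/2$ times. Hence
$$N_\ell\ge qt/4-3H/2\qquad\text{and}\qquad N_\ell\ge8t_1/9\ge8H/9.$$
Together these give $N_\ell\ge qt/12$. Since $\gamma\le10^{-4}\sqrt q$,
$$N_\ell^2\ge\frac{8t_0}9\cdot\frac{qt}{12}\ge576Lt.$$
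With the sharp widths, $m_\ell\le3L/N_\ell\le\frac18\sqrt{L/t}$. By (12), the last condition of (17) holds. If $X\le\epsilon$, the other two hold by the choice of $\gamma$. This completes the induction.

Thus, with probability at least $1-0.1-0.24-e^{-3}>1/2$, we have $N_\ell\ge qt/12$ at every boundary. Applying this at the last boundary and using (16) proves part (ii). ∎

## References

Abeille, M. and Lazaric, A. (2017). Linear Thompson sampling revisited. In *AISTATS*.

Agrawal, S. and Jia, R. (2017). Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. In *NeurIPS*. We quote the bound from the revised version, arXiv:1705.07041.

Audibert, J.-Y., Munos, R., and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902.

Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. In *NeurIPS*.

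Fruit, R., Pirotta, M., and Lazaric, A. (2018). Near optimal exploration-exploitation in non-communicating Markov decision processes. In *NeurIPS*. arXiv:1807.02373.

Jaksch, T., Ortner, R., and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600.

Katehakis, M. N. and Veinott, A. F. (1987). The multi-armed bandit problem: decomposition and computation. *Mathematics of Operations Research*, 12(2):262–268.

Kim, B. and Tewari, A. (2019). On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. arXiv:1902.00610.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Russo, D. (2019). Worst-case regret bounds for exploration via randomized value functions. arXiv:1906.02870.

Xu, Z. and Tewari, A. (2019). Worst-case regret bound for perturbation based exploration in reinforcement learning. Preprint.

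Zamir, G., Zurek, M., and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
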